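# Necessary Optimality Conditions for Continuous Feedback Equilibria of Generic N-Player Multistage Games

Claude

*Autonomous unpublished manuscript*

The maximum principle for closed-loop equilibria of multistage games is usually derived for differentiable strategies. This hypothesis is weakened here for feedback (subgame perfect) equilibria of games with $C^\infty$ data and linearly independent active constraints. For almost every linear-quadratic perturbation of the costs, and for all initial states at once, it suffices that the strategies be continuous, with constant active sets, near the trajectory. Their smoothness, strict complementarity, nonsingularity and strict second-order conditions then follow at all stages after the initial one.

For a fixed initial state and almost every perturbation, the trajectories of these equilibria are characterized exactly. Examples show that neither the exceptional perturbations nor the restriction on active sets can be omitted.

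## 1. INTRODUCTION

In a closed-loop equilibrium, the adjoint equation of each player contains the derivatives of the strategies of the others [2], [3]. For multistage games with state-dependent control regions this equation was obtained by Doležal [1, Theorem 2]. He assumes directional convexity, and continuous differentiability of the strategies near the trajectory.

The closest later result known to us is due to Laine, Fridovich-Keil, Chiu and Tomlin [4, Theorem 2.3]. They treat local feedback equilibria with coupled constraints and without convexity, assuming differentiability of the strategies along the trajectory. To compute the derivatives they further assume strict complementarity and nonsingularity of the Kuhn–Tucker matrices. Infinite horizons are considered in [5]. Nonsmooth multiplier rules [6], [7] can be applied to each player separately, but they leave unknown generalized derivatives of the strategies in the conditions.

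Nondegeneracy is known to be generic for nonlinear programs [8], static games [9] and finite stochastic games [10]. These results do not settle the present question. A stage of a multistage game is a family of problems indexed by the state, and such families can contain degenerate members which no small perturbation removes [11], [12]. Nor is it enough that the degenerate states form a null set, since the players may steer the system into it (Example 1).

We show that, generically, a continuous strategy cannot pass through a singular point of such a family. We work with feedback equilibria, smooth data and independent active constraints, and we exclude a null set of cost coefficients. In this setting the results are as follows.

- Continuity of the strategies and constancy of the active sets near the trajectory imply the conditions of [1]. At stages $k\ge1$ they also imply differentiability, strict complementarity and nonsingularity, which are hypotheses in [4]. The exceptional set is the same for all initial states and all equilibria (Theorem 1).
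- Continuity near the trajectory may be replaced by an estimate $o(|x-x_k^*|^{1/2})$ at its points. The symbol $o$ cannot be replaced by $O$ (Theorem 1, Example 3).
- For a fixed initial state, generically, the trajectories of these equilibria are exactly the solutions of a recursive system involving only the data (Theorem 2).
- At the last stage $k\ge 1$ where the active set is not locally constant, a continuous equilibrium is still piecewise smooth. One stage earlier it can be nowhere differentiable, for an open set of coefficients (Theorem 3, Example 2).

Section 2 contains the topological tools and Section 3 describes the game. The optimality conditions are derived in Sections 4 and 5, and the examples are given in Section 6.

## 2. BASIC CONCEPTS FROM DIFFERENTIAL TOPOLOGY

We write $E^n$ for Euclidean space, and "smooth" means $C^\infty$. Let $\Theta$ be a Euclidean space of parameters.

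**Definition 1.** A subset of $\Theta$ is *negligible* if it has Lebesgue measure zero and is of the first Baire category.

Countable unions of negligible sets are negligible. We use three classical facts; see [13] for the first and the degree theory in [14] for the others.

**(T1)** If a smooth map $\Psi(z,\theta)$ has $0$ as a regular value, then so has $\Psi(\cdot,\theta)$ for all $\theta$ outside a negligible set. (The exceptional set is null by Sard's theorem. It is also $\sigma$-compact, hence of the first category.)

**(T2)** A continuous injection of an open subset of $E^n$ into $E^n$ has open image.

**(T3)** The Jacobian determinant of a smooth injection of a connected open subset of $E^n$ into $E^n$ does not take both signs.

Singular points cannot in general be removed by perturbation. The next lemma shows that, generically, a determinant changes sign at each of them, whatever the corank.

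**Lemma 1.** Let $\Psi(z,\theta)$ be a smooth vector function and $M(z,\theta)$ a smooth square matrix function on an open subset of $E^d\times\Theta$. Let $0$ be a regular value of $\Psi$. At each zero of $\Psi$ where $M$ is singular, suppose that there are directions $\tau_+,\tau_-\in\Theta$ with

$$(\partial_\theta\Psi)\tau_\pm=0,\qquad \pm\det\big(R'^T\,[(\partial_\theta M)\tau_\pm]\,R\big)>0, \tag{2.1}$$

where the columns of $R$ and $R'$ are bases of $\ker M$ and $\ker M^T$. Then for all $\theta$ outside a negligible set:

**(G1)** $0$ is a regular value of $\Psi(\cdot,\theta)$;

**(G2)** the restriction of $\det M(\cdot,\theta)$ to $\{z\mid\Psi(z,\theta)=0\}$ takes both signs in every neighbourhood of each of its zeros.

*Proof.* Property (G1) follows from (T1).

Let $U\subset E^d$ be an open ball with rational centre and radius, and let $\sigma=\pm1$. Denote by $O(U,\sigma)$ the set of $\theta$ for which some $z\in U$ satisfies

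$$\Psi(z,\theta)=0,\qquad \partial_z\Psi(z,\theta)\text{ is onto},\qquad \sigma\det M(z,\theta)>0 .$$

This set is open by the implicit function theorem.

Let $T(U,\sigma)$ consist of those $\theta\notin O(U,\sigma)$ for which there are $\tau$ and $\varepsilon>0$ such that, for all small $t>0$, the ball with centre $\theta+t\tau$ and radius $\varepsilon t$ lies in $O(U,\sigma)$. The set $T(U,\sigma)$ lies in the boundary of an open set, so it is nowhere dense. None of its points is a density point of the closed set $\Theta\setminus O(U,\sigma)$, so it is null by Lebesgue's density theorem. We exclude all these countably many sets.

Now let $\theta$ be a remaining parameter satisfying (G1). Let $\Psi(z,\theta)=0$, let $M(z,\theta)$ have corank $r\ge1$, and let $U\ni z$. Solve $\Psi=0$ for suitable coordinates of $z$, keeping the others fixed. This gives a smooth solution $z(\theta')$ with $z(\theta)=z$, and (2.1) implies $Dz(\theta)\tau_\pm=0$. Thus $\tilde M(\theta')=M(z(\theta'),\theta')$ satisfies $D\tilde M(\theta)\tau_\pm=(\partial_\theta M)\tau_\pm$.

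Complete $R$ and $R'$ to bases and take the Schur complement. Uniformly for bounded $\tau$ we obtain

$$\det\tilde M(\theta+t\tau)=\gamma\,t^r\det\big(R'^T[D\tilde M(\theta)\tau]R\big)+O(t^{r+1}),$$

with a constant $\gamma\neq0$. For either $\sigma$, therefore, $\sigma\det\tilde M(\theta+t\tau)>0$ for all small $t>0$ and all $\tau$ in a fixed ball about $\tau_+$ or $\tau_-$. The corresponding points $\theta+t\tau$ lie in $O(U,\sigma)$. Since $\theta\notin T(U,\sigma)$, we must have $\theta\in O(U,\sigma)$. This holds for both signs and every $U\ni z$, which proves (G2). ∎

Condition (2.1) will be checked with the following observation.

**Lemma 2.** If $R,R'$ are $(m\times r)$-matrices of rank $r\ge1$, there are symmetric matrices $S_\pm$ with $\pm\det(R'^TS_\pm R)>0$.

*Proof.* A change of bases in the two column spaces multiplies the determinant by a nonzero constant. So we may assume that the first $p$ columns of $R$ and $R'$ coincide and span the intersection of these spaces. The $2r-p$ distinct columns are then independent, and a symmetric bilinear form can be prescribed freely on their unordered pairs. In particular, $R'^TSR$ can be made equal to any diagonal matrix. ∎

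## 3. FORMULATION OF THE GAME

Let $x_k\in E^n$ be the state and $u_k=(u_k^1,\dots,u_k^N)\in E^m$ the controls of the $N$ players. The system is

$$x_{k+1}=f_k(x_k,u_k),\qquad k=0,\dots,K-1,\qquad x_0\text{ given}. \tag{3.1}$$

Player $i$ minimizes

$$J_i=g^i(x_K)+\sum_{k=0}^{K-1}h_k^i(x_k,u_k) \tag{3.2}$$

subject to

$$Q_k^i(x_k,u_k)=0,\qquad q_k^i(x_k,u_k)\le0 . \tag{3.3}$$

The stage costs are embedded in the family

$$h_k^i(x,u)=\bar h_k^i(x,u)+a_k^Tu+\tfrac12u^TB_ku, \tag{3.4}$$

with $a_k\in E^m$ and $B_k$ symmetric. The added term is the same for all players. From now on $\Theta$ is the space of all $\theta=(a_k,B_k)_{k=0}^{K-1}$.

**Assumption 1.** The functions $f_k,\bar h_k^i,g^i,Q_k^i,q_k^i$ are smooth.

At a given stage, list the scalar components of the constraints of all players as $G_l$. Each index $l$ belongs to one player. A pair $(x,u)$ is *admissible* if all constraints hold. Its *active set* is $\{l\mid G_l(x,u)=0\}$, which includes the equalities.

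For an index set $A$, let $A^i$ be the part belonging to player $i$. Let $\hat C_A$ be the matrix with rows $\partial G_l/\partial u$, $l\in A$. Let $C_A$ be obtained from it by replacing by zeros, in each row, the derivatives with respect to the controls of the other players.

**Assumption 2.** At each admissible pair, with active set $A$, each of the matrices $C_A$ and $\hat C_A$ has linearly independent rows.

If the constraints of player $i$ depend only on $(x,u^i)$, the two matrices coincide and this is Assumption 3 of [1]. No convexity is assumed.

**Definition 2.** Let $X_0=\{x_0\}$ and $X_K=E^n$, and let $X_1,\dots,X_{K-1}$ be open. Let $\varphi_k:X_k\to E^m$ be maps such that $(x,\varphi_k(x))$ is admissible and $f_k(x,\varphi_k(x))\in X_{k+1}$. Put

$$V_K^i=g^i,\qquad V_k^i(x)=h_k^i(x,\varphi_k(x))+V_{k+1}^i\big(f_k(x,\varphi_k(x))\big).$$

The maps form a *feedback equilibrium* if, for all $i$, $k$ and $x\in X_k$, the control $\varphi_k^i(x)$ locally minimizes $h_k^i+V_{k+1}^i\circ f_k$ under the constraints of player $i$, the other controls being fixed at $\varphi_k^j(x)$.

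This is a local notion, as in [4]. It includes every closed-loop equilibrium in the sense of [1] which remains an equilibrium from every stage and state. The resulting process is denoted by $(x_k^*,u_k^*)$.

**Definition 3.** A state $x^*$ is a *switching point* of $\varphi_k$ if the active set of $(x,\varphi_k(x))$ is not constant in any neighbourhood of $x^*$.

Without inequality constraints there are no switching points.

Given a stage $k$ and a smooth $W=(W^1,\dots,W^N)$, the *one-stage game* has the costs $c^i=h_k^i+W^i\circ f_k$ and the constraints (3.3). Its equilibria are understood in the same local sense. For an index set $A$ and $\mu=(\mu_l)_{l\in A}$ put

$$L^i=c^i+\sum_{l\in A^i}\mu_lG_l,\qquad F=(\nabla_{u^i}L^i)_{i=1}^N,\qquad \Phi_A(x,u,\mu)=\big(F,(G_l)_{l\in A}\big), \tag{3.5}$$

$$M_A=\frac{\partial\Phi_A}{\partial(u,\mu)}=\begin{pmatrix}\partial_uF&C_A^T\\ \hat C_A&0\end{pmatrix}. \tag{3.6}$$

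Let $M_A^i$ be the principal submatrix corresponding to $u^i$ and $\mu_l$, $l\in A^i$.

The following recursion is a stagewise form of the one in [4].

**Definition 4.** Let a process $(x_k^*,u_k^*)$ satisfy (3.1) and (3.3), and put $W_K=(g^1,\dots,g^N)$. Suppose that $W_{k+1}$ has been defined near $x_{k+1}^*$. Take $W=W_{k+1}$, and let $A$ be the active set of $(x_k^*,u_k^*)$. Stage $k$ is *regular* if there is $\mu^*$ such that at $(x_k^*,u_k^*,\mu^*)$:

**(R1)** $\Phi_A=0$, and $\mu_l^*>0$ for each active inequality;

**(R2)** $M_A$ is nonsingular;

**(R3)** for each $i$, the Hessian of $L^i$ in $u^i$ is positive definite on $\{v\mid(\partial_{u^i}G_l)v=0,\ l\in A^i\}$.

In that case let $\psi_k(x)$ be the $u$-component of the smooth local solution of $\Phi_A=0$, and put $W_k^i(x)=c^i(x,\psi_k(x))$.

Regularity refers to no strategy. By implicit differentiation, it is a condition on finitely many derivatives of the data at the points of the process. These derivatives also determine $D\psi_k(x_k^*)$.

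## 4. NECESSARY OPTIMALITY CONDITIONS FOR FEEDBACK EQUILIBRIUM

With row-vectors $\lambda,\zeta,\xi$ and the sign conventions of [1], introduce the extended Hamiltonian

$$\mathcal H_{k+1}^i(x,u)=-h_k^i+\lambda_{k+1}^if_k+\zeta_k^iQ_k^i+\xi_k^iq_k^i . \tag{4.1}$$

**Theorem 1.** Under Assumptions 1 and 2 there is a negligible set $\mathcal N\subset\Theta$ with the following property. Let $\theta\notin\mathcal N$, let $x_0$ be arbitrary, and let $\varphi$ be a feedback equilibrium. Suppose that for each $k=1,\dots,K-1$ at least one of these hypotheses holds:

**(H1)** $\varphi_k$ is continuous near $x_k^*$, and $x_k^*$ is not a switching point;

**(H2)** $\varphi_k(x)-u_k^*=o(|x-x_k^*|^{1/2})$ as $x\to x_k^*$, and $x_k^*$ is not a switching point;

**(H3)** $\varphi_k$ is differentiable at $x_k^*$.

Then the stages $k=1,\dots,K-1$ are regular, and at these stages $\varphi_k=\psi_k$ near $x_k^*$. In particular, $\varphi_k$ is smooth there.

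Moreover, for each $i$ there are unique multipliers satisfying (a)–(c), where the derivatives of $\mathcal H^i_{k+1}$ are taken at $(x_k^*,u_k^*)$:

$$\text{(a)}\qquad \lambda_k^i=\partial_x\mathcal H_{k+1}^i+\sum_{j\ne i}\big(\partial_{u^j}\mathcal H_{k+1}^i\big)\,D\psi_k^j(x_k^*),\quad k=1,\dots,K-1,\qquad \lambda_K^i=-Dg^i(x_K^*);$$

$$\text{(b)}\qquad \partial_{u^i}\mathcal H_{k+1}^i=0,\quad k=0,\dots,K-1;$$

$$\text{(c)}\qquad \xi_k^i\le0,\quad \xi_k^i\,q_k^i(x_k^*,u_k^*)=0,\quad k=0,\dots,K-1 .$$

For the constraints considered in [1], these are the conditions of its Theorem 2, with the derivatives of the strategies now determined by the data along the process.

The proof rests on a lemma about a single stage.

**Lemma 3.** Fix $k$ and a smooth $W(x,\theta)$, defined on an open set, whose derivatives with respect to $(a_k,B_k)$ vanish. For all $\theta$ outside a negligible set the following holds.

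Let $\varphi(x)$ be an equilibrium of the one-stage game for every $x$ near some $x^*$, and let $\varphi$ be continuous at $x^*$. Put $u^*=\varphi(x^*)$. Let $A$ be the active set of $(x^*,u^*)$, and let $A_0\subset A$ be the set of inequalities with zero Kuhn–Tucker multiplier.

(i) If $\varphi$ is continuous near $x^*$, then $M_{A'}$ is nonsingular at this Kuhn–Tucker point whenever $A\setminus A_0\subset A'\subset A$. For each $x$ near $x^*$, $\varphi(x)$ equals one of the corresponding local solutions $\psi_{A'}(x)$ of $\Phi_{A'}=0$.

(ii) If $\varphi$ satisfies one of (H1)–(H3) at $x^*$, then (R1)–(R3) hold and $\varphi=\psi_A$ near $x^*$.

*Proof. Step 1: the exceptional set.* Take any index set $A$ and any subset $A_0$ of its inequalities. With $z=(x,u,\mu)$ put

$$\Psi(z,\theta)=\big(\Phi_A,(\mu_l)_{l\in A_0}\big), \tag{4.2}$$

on the open set where the $c^i$ are defined and $C_A,\hat C_A$ have independent rows. The derivative of $\Psi$ in $(a_k,u,(\mu_l)_{l\in A_0})$ is block triangular, with diagonal blocks $I,\hat C_A,I$. Hence it is onto.

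Let $M=M_{A'}$, where $A\setminus A_0\subset A'\subset A$. We check (2.1) at a zero of $\Psi$. For symmetric $S$, let $\tau$ be the direction in which $B_k$ changes by $S$ and $a_k$ by $-Su$, the other parameters being fixed. Then

$$(\partial_\theta\Psi)\tau=0,\qquad(\partial_\theta M)\tau=\begin{pmatrix}S&0\\0&0\end{pmatrix}.$$

By (3.6) and the independence of the rows, a vector in $\ker M$ or $\ker M^T$ with zero $u$-part is zero. So the $u$-parts of $R$ and $R'$ have full column rank, and Lemma 2 gives (2.1). The same argument applies to $M=M_A^i$, with $S$ supported in the $i$-th diagonal block.

We apply Lemma 1 to all these finitely many pairs $(\Psi,M)$ and fix $\theta$ outside the exceptional sets. The choice $A_0=\emptyset$ shows that $0$ is a regular value of each $\Phi_A$.

*Step 2: the multipliers.* Now let $A,A_0$ be as in the statement. For $x$ near $x^*$, the active set of $(x,\varphi(x))$ lies in $A$, and $C_A$ has independent rows. The Kuhn–Tucker theorem gives unique multipliers $\mu(x)$, which we extend by zero to all of $A$. They satisfy

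$$\mu(x)=-(C_AC_A^T)^{-1}C_A\,F(x,\varphi(x),0).$$

Thus $z(x)=(x,\varphi(x),\mu(x))$ is a smooth function of $(x,\varphi(x))$. Put $z^*=z(x^*)$, so that $\Psi(z^*)=0$. Positive multipliers remain positive, so the constraints in $A\setminus A_0$ remain active near $x^*$.

*Step 3: proof of (i).* By (G1), the components of $\Psi$ can be completed to smooth coordinates near $z^*$ by a vector $t$ of $n-|A_0|$ functions vanishing at $z^*$. Following Kojima's parametrization of complementarity [15], for small $(y,t)\in E^n$ let $\chi(y,t)$ be the point with the coordinates $t$ and

$$F=0,\qquad G_l=0\quad(l\in A\setminus A_0),\qquad G_l=\min(y_l,0),\quad\mu_l=\max(y_l,0)\quad(l\in A_0).$$

Then $z(x)=\chi(\nu(x))$, where $\nu(x)$ consists of the values of $(G_l+\mu_l)_{l\in A_0}$ and $t$ at $z(x)$.

Let $\pi$ be the projection onto $x$. The map $\nu$ is continuous, and it is injective because $\pi\circ\chi\circ\nu$ is the identity. By (T2), its image contains a small open cube $\Omega$ centred at $0$. Consequently $\pi\circ\chi$ is injective on $\Omega$.

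Fix $A'$ and consider the convex open set

$$\Omega'=\{(y,t)\in\Omega\mid y_l>0\text{ for }l\in A_0\cap A',\ \ y_l<0\text{ for }l\in A\setminus A'\}.$$

On $\Omega'$ the components $\mu_l$, $l\in A\setminus A'$, of $\chi$ vanish, and we omit them. Then $\chi$ is a smooth immersion of $\Omega'$ into the zero set of $\Phi=\Phi_{A'}$. Since $D\Psi$ is onto near $z^*$, so is $D\Phi$. The square matrix $Y=(D\chi,\ D\Phi^T)$ is therefore nonsingular, and $\det Y$ has constant sign on $\Omega'$. From

$$\begin{pmatrix}I&0\\ \partial_x\Phi&M_{A'}\end{pmatrix}Y=\begin{pmatrix}D(\pi\circ\chi)&*\\0&D\Phi\,D\Phi^T\end{pmatrix}$$

we obtain

$$\det M_{A'}\,\det Y=\det D(\pi\circ\chi)\,\det(D\Phi\,D\Phi^T). \tag{4.3}$$

By (T3), $\det M_{A'}$ does not take both signs on $\chi(\Omega')$. By continuity the same is true on $\chi(\Omega\cap\{y=0\})$, which is a neighbourhood of $z^*$ in $\{\Psi=0\}$. Now (G2) implies $\det M_{A'}(z^*)\ne0$.

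Finally, $z(x)$ solves $\Phi_{A'}=0$ when $A'$ is the active set of $(x,\varphi(x))$. Local uniqueness of the implicit function gives $\varphi(x)=\psi_{A'}(x)$.

*Step 4: differentiability at $x^*$ implies $A_0=\emptyset$.* If $\varphi$ is differentiable at $x^*$, so is $z(\cdot)$. Each component of $\Psi(z(x))$ vanishes at $x^*$ and does not change sign nearby. Hence $D\Psi(z^*)\,Dz(x^*)=0$. But $Dz(x^*)$ has rank $n$, while $\ker D\Psi(z^*)$ has dimension $n-|A_0|$ by (G1). So $A_0=\emptyset$.

By Step 2, $x^*$ is then not a switching point. Thus (H3) implies (H2).

*Step 5: (R1) and (R2).* Under (H1) or (H2) we have $\Phi_A(z(x))=0$ near $x^*$. Under (H1), $M_A(z^*)$ is nonsingular by (i).

Under (H2), let a row-vector $\ell$ satisfy $\ell M_A(z^*)=0$. Step 2 gives $|z(x)-z^*|^2=o(|x-x^*|)$, so Taylor's formula yields

$$0=\ell\,\Phi_A(z(x))=\ell\,\partial_x\Phi_A(z^*)(x-x^*)+o(|x-x^*|).$$

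Hence $\ell D\Phi_A(z^*)=0$, and $\ell=0$ by (G1).

In both cases (R2) holds, and $z(\cdot)$ is the smooth local solution of $\Phi_A=0$. Step 4 then gives (R1).

*Step 6: (R3).* Let $\Delta^i(x)$ be the Hessian in (R3), taken at $z(x)$ and restricted to the subspace given there, in an orthonormal basis. It is positive semidefinite by the second-order necessary condition for player $i$. If $C$ has the rows $\partial_{u^i}G_l$, $l\in A^i$, then

$$\det M_A^i=(-1)^{|A^i|}\det(CC^T)\det\Delta^i, \tag{4.4}$$

empty determinants being equal to $1$. Thus $\det M_A^i$ does not take both signs at the points $z(x)$. These points fill a neighbourhood of $z^*$ in $\{\Phi_A=0\}$. By (G2), $\det\Delta^i(x^*)\ne0$, which proves (R3). ∎

*Proof of Theorem 1.* The continuation costs depend on the equilibrium, so we first construct countable families $\mathcal W_k$ containing all those that we need. Let $\mathcal W_K$ consist of $(g^1,\dots,g^N)$.

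Given $\mathcal W_{k+1}$, take $W\in\mathcal W_{k+1}$ and an index set $A$. By the implicit function theorem and the Lindelöf property, the set

$$\{(x,u,\mu,\theta)\mid\Phi_A=0,\ \det M_A\ne0\}$$

is covered by countably many graphs of smooth solutions $(u,\mu)(x,\theta)$, defined on open sets. We call them *branches*. Let $\mathcal W_k$ consist of the functions $\big(c^i(x,u(x,\theta),\theta)\big)_{i=1}^N$ for all $W$, $A$ and all branches.

By induction, the members of $\mathcal W_k$ have zero derivatives with respect to $(a_j,B_j)$ for $j<k$. Also by induction, if stage $k$ of a process is regular for some $\theta$, then near $x_k^*$ the map $\psi_k$ is given by a branch and $W_k$ by a member of $\mathcal W_k$.

Let $\mathcal N$ be the union of the exceptional sets of Lemma 3 over all $k$ and all $W\in\mathcal W_{k+1}$. It is negligible, and depends neither on $x_0$ nor on $\varphi$.

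Let $\theta\notin\mathcal N$ and $k\ge1$. Suppose that the later stages are regular and that $V_{k+1}=W_{k+1}$ near $x_{k+1}^*$; this is true for $k=K-1$. Each of (H1)–(H3) makes $\varphi_k$ continuous at $x_k^*$. Hence, for $x$ near $x_k^*$, $\varphi_k(x)$ is an equilibrium of the one-stage game formed with a member of $\mathcal W_{k+1}$. By Lemma 3(ii), stage $k$ is regular, and $\varphi_k=\psi_k$ and $V_k=W_k$ near $x_k^*$. This completes the backward induction.

At stage $0$ the multipliers exist by the Kuhn–Tucker theorem, since $V_1$ is smooth near $x_1^*$.

Put $\lambda_k^i=-DW_k^i(x_k^*)$. Let $(\zeta_k^i,\xi_k^i)$ be the negatives of the multipliers of player $i$, extended by zero. At $(x_k^*,u_k^*)$ the first derivatives of $\mathcal H_{k+1}^i$ are those of $-L^i(\cdot,\cdot,\mu^*)$. This gives (b) and (c). For $k\ge1$, differentiating

$$W_k^i(x)=L^i(x,\psi_k(x),\mu^*) \tag{4.5}$$

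and using (b) gives (a).

Finally, by Assumption 2, conditions (b) and (c) determine $\zeta_k^i,\xi_k^i$ from $\lambda_{k+1}^i$, and (a) then determines $\lambda_k^i$. This proves uniqueness. ∎

The connection between injectivity and signs of determinants in Step 3 comes from the theory of strong stability [15]. There, uniqueness and continuity are required under all small perturbations of the problem. Here only the state varies and only one continuous selection is given, and Lemma 1 is what excludes a zero determinant.

**Corollary.** Let Assumptions 1 and 2 hold, let there be no inequality constraints, and let $\theta\notin\mathcal N$. Consider feedback equilibria whose strategies $\varphi_1,\dots,\varphi_{K-1}$ are defined and continuous on $E^n$. These strategies are smooth everywhere, and two such equilibria which generate the same process are identical.

*Proof.* The induction above uses only the stages from $k$ onward. It therefore applies to the play starting at any state at stage $k\ge1$, which gives smoothness.

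Suppose that two equilibria with the same process agree after stage $k\ge1$. The set where their $k$-th strategies agree is closed and contains $x_k^*$. It is open, because near each of its points both strategies equal the same map $\psi_k$. So it is $E^n$, and backward induction finishes the proof. ∎

## 5. FURTHER OPTIMALITY CONDITIONS

If the exceptional set may depend on the initial state, stage $0$ is regular too, and the necessary conditions become sufficient. The sufficiency argument is standard; compare [4, Theorem 2.4].

**Theorem 2.** Let Assumptions 1 and 2 hold and fix $x_0$. For all $\theta$ outside a negligible set, the following properties of a process starting at $x_0$ and satisfying (3.1), (3.3) are equivalent:

(i) it is generated by a feedback equilibrium which satisfies one of (H1)–(H3) at each stage $k\ge1$;

(ii) all its stages $0,\dots,K-1$ are regular.

There are at most countably many such processes.

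*Proof.* For each $W\in\mathcal W_1$, repeat Step 1 of Lemma 3 at stage $0$, with $x=x_0$ fixed and $z=(u,\mu)$. That step used no derivative in $x$. Add the resulting exceptional sets to $\mathcal N$.

Assume (i). The stages $k\ge1$ are regular by Theorem 1. At stage $0$, the map (4.2) has $|A_0|$ more components than variables. So (G1) forces $A_0=\emptyset$ and $\det M_A\ne0$. The zero of $\Phi_A$ is then isolated, and (G2) forces $\det M_A^i\neq0$. The second-order necessary condition and (4.4) give (R3).

Assume (ii). Admissibility and (R1)–(R3) persist along the local solutions of $\Phi_A=0$. By the second-order sufficient condition, $\psi_k(x)$ is an equilibrium of the one-stage game with $W_{k+1}$ for $x$ near $x_k^*$. Choose the neighbourhoods $X_{K-1},\dots,X_1$ successively so small that this holds and $f_k(x,\psi_k(x))\in X_{k+1}$ on $X_k$. The maps $\psi_k$ then form a smooth feedback equilibrium.

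Each process in (ii) is determined by $x_0$ and the choice of one branch at each stage. This gives countability. ∎

We next consider a trajectory which may meet a switching point. Two known facts are needed.

- A continuous selection of finitely many smooth functions is locally Lipschitz. In the scalar case its Clarke gradient lies in the convex hull of their gradients [16, Chapter 4].
- At a local minimum of a locally Lipschitz function, under smooth constraints with independent active gradients, the Kuhn–Tucker conditions hold with some element of the Clarke gradient [7, Section 6.1].

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\theta\notin\mathcal N$, and let $1\le\kappa\le K-1$. Suppose that a feedback equilibrium satisfies one of (H1)–(H3) at each stage $k>\kappa$, and that $\varphi_\kappa$ is continuous near $x_\kappa^*$.

Then near $x_\kappa^*$ the map $\varphi_\kappa$ is a Lipschitz selection of the finitely many smooth maps $\psi_{A'}$ of Lemma 3. For each $i$ there are multipliers satisfying (a) for $k\ge\kappa$ and (b), (c) for $k\ge\kappa-1$, with $D\psi_\kappa(x_\kappa^*)$ replaced by a matrix

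$$P^i\in\operatorname{conv}\{D\psi_{A'}(x_\kappa^*)\mid A\setminus A_0\subset A'\subset A\}. \tag{5.1}$$

*Proof.* The stages after $\kappa$ are treated as in Theorem 1. The first assertion then follows from Lemma 3(i).

Thus $V_\kappa^i$ is a continuous selection of the functions $c^i(x,\psi_{A'}(x))$. Since $\mu^*$ vanishes outside $A'$, identity (4.5) holds for each of them. Their negative gradients at $x_\kappa^*$ are therefore given by (a) with the matrices $D\psi_{A'}(x_\kappa^*)$.

Apply the two quoted facts to the problem of player $i$ at stage $\kappa-1$. We obtain (b) and (c), with $\lambda_\kappa^i$ a convex combination of these negative gradients. As (a) is affine in the matrix, (5.1) follows. ∎

In particular, for $K=2$ and $\theta\notin\mathcal N$, continuity alone gives a complete set of necessary conditions.

## 6. ILLUSTRATIVE EXAMPLES

In all three examples $N=2$, the controls of the two players are $v$ and $w$, and $g^i=0$, $f_{K-1}=0$. Assumptions 1 and 2 hold in each case.

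**Example 1** (the exceptional set is needed). Let $K=2$ and $\theta=0$, with scalar variables and no constraints. Let $x_1=x_0+v_0$ and

$$\bar h_0^1=\tfrac12v^2,\quad\bar h_0^2=\tfrac12w^2,\qquad\bar h_1^1=\tfrac12v^2+w^2,\quad\bar h_1^2=\tfrac14w^4-xw. \tag{6.1}$$

The last stage has the unique equilibrium $\varphi_1(x)=(0,x^{1/3})$. It satisfies (H1), and $V_1^1(x)=|x|^{2/3}$.

Let $0<|x_0|\le1$. Player 1 minimizes $\frac12(x_1-x_0)^2+|x_1|^{2/3}$. Since $\frac12y^2-|y|+|y|^{2/3}>0$ for $y\ne0$, the global minimum is at $x_1^*=0$. Thus a whole interval of initial states is steered to the only singular state, and $v_0^*=-x_0\ne0$.

Whatever number replaces the missing derivative, (a) gives $\lambda_1^1=0$, because $w_1^*=0$. Then (b) gives $v_0^*=0$, a contradiction. So the maximum principle fails at this value of $\theta$.

**Example 2** (switching points matter). Let $K=3$, with scalar variables, $x_1=x_0+v_0$ and $x_2=x_1+v_1+w_1$. At stages $0$ and $1$ let $\bar h_k^1=\frac12v^2$ and $\bar h_k^2=\frac12w^2$. At stage $2$ let

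$$\bar h_2^1=\tfrac12(v-w)^2+w,\qquad\bar h_2^2=\tfrac12(w-x)^2+v, \tag{6.2}$$

and give player 2 the only constraint of the game, $w\ge0$.

For $\theta=0$ the last stage gives $v=w=\max(x,0)$, and

$$V_2^1=\max(x,0),\qquad V_2^2=\max(x,0)+\tfrac12\min(x,0)^2 .$$

For every small $\theta$, the best reply $v$ is affine in $w$. Eliminating it gives $w=\alpha\max(x-s,0)$, with $\alpha$ near $1$ and $s$ near $0$. Both $V_2^i$ are continuous and piecewise quadratic. Their left and right derivatives at $s$ are near $0$ and $1$, respectively.

On a short open interval $X_1$ about $1$, put

$$\varphi_1(x)=\Big(\frac{s-x}2+\omega(x),\ \frac{s-x}2-\omega(x)\Big),\qquad|\omega|\le\tfrac14 . \tag{6.3}$$

Then $x_2=s$. Each player's cost has a negative left derivative and a positive right derivative in that player's own control. So (6.3) is a local equilibrium of stage $1$ for every such function $\omega$.

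Choose any $\bar x\in X_1$ and a continuous nowhere differentiable function $\rho$ with $|\rho|\le1$. Put

$$\omega(x)=-|x-\bar x|^{1/2}\big(2+\rho(x)\big),$$

which satisfies $|\omega|\le\frac14$ if $X_1$ is short enough. Now $V_1^1$ is a polynomial in $(x,\omega)$ whose derivative in $\omega$ at $(\bar x,0)$ is near $-\frac12$. Hence, for some $\varepsilon>0$,

$$V_1^1(x)-V_1^1(\bar x)\ge\varepsilon|x-\bar x|^{1/2}\quad\text{near }\bar x .$$

It follows that $v_0=\bar x-x_0$, together with the best reply $w_0$, completes a feedback equilibrium.

Thus, for all small $\theta$, there are continuous feedback equilibria with $\varphi_1$ nowhere differentiable, and their initial controls $v_0$ fill an interval. The only failure of (H1) is the switching point $x_2^*=s$. So the restriction on switching points is needed in Theorems 1 and 2, and the Lipschitz property in Theorem 3 does not extend to stage $\kappa-1$.

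**Example 3** (the estimate in (H2) is sharp). Let $K=2$, with no constraints, and let $v,w\in\mathbb C=E^2$. The state is $x=(b,P)$, where $b\in\mathbb C$ and $P$ is a real $(2\times2)$-matrix. Let $x_1=x_0$, $\bar h_0^1=\frac12|v|^2$, $\bar h_0^2=\frac12|w|^2$, and

$$\bar h_1^1=\tfrac12|v-w|^2,\qquad\bar h_1^2=\tfrac12|w-v+v^2-b-Pv|^2, \tag{6.4}$$

where $v^2$ is the complex square.

For small $\theta$ each cost is strictly convex in the player's own control. The stationarity condition of player 1 expresses $w$ as a real affine function of $v$, independent of $x$. That of player 2 then becomes

$$v^2=(b-b_\theta)+(P-P_\theta)v \tag{6.5}$$

for certain constants $b_\theta,P_\theta$.

Equation (6.5) has a solution for every $x$, since $v\mapsto v^2$ has degree $2$ and dominates on large circles. Every solution satisfies

$$|v|\le\|P-P_\theta\|+|b-b_\theta|^{1/2},$$

with equality when $P=P_\theta$.

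Take $x_0=(b_\theta,P_\theta)$. Feedback equilibria exist, all of them satisfy $\varphi_1(x)-u_1^*=O(|x-x_1^*|^{1/2})$, and none is differentiable at $x_1^*$. This holds for every small $\theta$. So in Theorem 1 the symbol $o$ cannot be replaced by $O$, nor continuity near $x_k^*$ by continuity at $x_k^*$.

## 7. CONCLUDING REMARKS

For generic smooth games with independent active constraints, differentiability along a feedback equilibrium trajectory need not be postulated. It follows from continuity as long as the trajectory meets no switching point, and the adjoint equations can then be formed from the data along the process.

The results do not assert that continuous equilibria exist. They also do not cover closed-loop equilibria without the feedback property, whose values off the trajectory are largely free [3]. The proof uses a finite horizon and a separate perturbation at each stage. We do not know whether a single perturbation common to all stages would suffice.
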